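\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\var}{\operatorname{var}}
\newcommand{\opt}{{\operatorname{opt}}}
\newcommand{\av}{\widehat\eta^{(k)}_{\operatorname{av}}}

\title{A short proof of the efficiency of the averaged rank estimator
of first order Sobol indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A first order Sobol index can be estimated by sorting the sample along the
input and multiplying outputs that lie a given number of ranks apart. Klein and
Rochet proved that the average of these estimators over a growing number of lags
has optimal asymptotic variance, by expanding the covariance of every pair of
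lags. We obtain their theorem from one algebraic identity, the triangle
inequality and Pythagoras' theorem. The argument needs no smoothness of the
conditional variance, and gives a finite sample bound and asymptotic normality
at no extra cost.
\end{abstract}

\textbf{Keywords:} Sensitivity analysis, rank statistics, influence function,
asymptotic efficiency

\section{Introduction}

In global sensitivity analysis, the importance of a random input $X$ for a
square integrable output $Y$ is usually measured by the Sobol index \cite{Sobol}
$$ S := \frac{\var(\E(Y|X))}{\var(Y)} . $$
The mean and variance of $Y$ have obvious estimators, so that inference on $S$
comes down to inference on $\eta = \E(\E(Y|X)^2)$. Three lines of work on this
problem matter here.
\begin{itemize}
\item Efficiency theory. The efficient influence function of $\eta$ appears in
Doksum and Samarov \cite{DS} and is derived in a general setting in \cite{KLNR}.
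Da Veiga and Gamboa \cite{DG} attain the corresponding variance bound
$\sigma^2_\opt$ by means of a preliminary density estimator.
\item Rank estimators with a single lag. Building on Chatterjee \cite{Cha},
Gamboa et al.~\cite{GGKL} multiply the outputs attached to consecutive inputs.
Their estimator is asymptotically Gaussian, but not efficient in general.
Chhaibi, Gamboa and Pellegrini \cite{CGP} study its fluctuations by martingale
methods, for bounded outputs.
\item Averages of local comparisons. Klein and Rochet \cite{KR} show that
averaging the first $k$ lags brings the variance down to $\sigma^2_\opt$ when
$k$ grows slowly with the sample size. Ngou et al.~\cite{BRACE} obtain a similar
result for a blockwise version of Chatterjee's coefficient. Lags had been
combined earlier for the efficient estimation of a residual variance, see
\cite{TMW}.
\end{itemize}

This note is concerned with the main result of Klein and Rochet
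\cite[Theorem~3.4]{KR}, of which we know no proof other than the original one.
That proof expands the conditional mean and the conditional variance of each
lagged estimator, then the covariance of any two of them. It goes through the
ways in which two products of outputs can overlap (three for equal lags, four
for distinct lags), and requires all the remainders to be uniform in the lags.

We show that none of these variance and covariance expansions is needed. An
exact identity writes each lagged estimator as the sum of three terms: a mean of
iid variables that is the same for all lags and has variance exactly
$\sigma^2_\opt/n$, a sum of products of residuals, and a remainder. Crude upper
bounds are enough for the last two, and they are supplied by Pythagoras' theorem
and by the triangle inequality respectively.

The ingredients are not new. Conditioning on the inputs and telescoping their
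spacings both come from \cite{KR}. Comparing an estimator with the empirical
mean of the influence function is the standard route to efficiency, described
for Sobol indices in \cite{KLNR}. Splitting a quadratic statistic into a linear
and a degenerate part goes back to Hoeffding \cite{Hoe}. The closest use of this
idea that we know is \cite{BRACE}, where, for another parameter and another
estimator, the degenerate part has a variance of the order of the inverse block
size. Our contribution is to arrange these tools so that the theorem of
\cite{KR} follows in about a page, without appeal to any result of the works
above.

Section~\ref{sec:rank} recalls the estimators and the assumptions. The results
are stated and discussed in Section~\ref{sec:theory}, and proved in the
Appendix. Since the estimator is unchanged, we refer to \cite[Section~4]{KR} for
simulations.

\section{Rank estimators of Sobol indices}\label{sec:rank}

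Consider $n \geq 2$ independent copies $(Y_i,X_i)$ of a pair $(Y,X)$ of real
random variables with $\E(Y^2)<\infty$. Write $(Y_{(i)},X_{(i)})$ for the pairs
rearranged so that $X_{(1)} \leq \dots \leq X_{(n)}$, ties being kept in their
order of appearance, and set $\Delta_n := X_{(n)}-X_{(1)}$. For
$1 \leq \ell, k < n$, the lagged and averaged rank estimators of \cite{KR} are
$$ \widehat\eta^{(\ell)} = \frac 1{n-\ell}\sum_{i=1}^{n-\ell}Y_{(i)}Y_{(i+\ell)}
\qquad\text{and}\qquad
\av = \frac 1k \sum_{\ell=1}^k \widehat\eta^{(\ell)} . $$
Let $\Phi(X)=\E(Y|X)$ and $V(X)=\var(Y|X)$. The model is required to satisfy,
for some constants $M_\Phi, M_V, L_\Phi$ and all $x,x'\in\mathbb R$,
\begin{equation}\label{H1}\tag{H1}
|\Phi(x)|\leq M_\Phi \quad\text{and}\quad |V(x)|\leq M_V,
\end{equation}
\begin{equation}\label{H2}\tag{H2}
|\Phi(x)-\Phi(x')|\leq L_\Phi|x-x'| .
\end{equation}
The number of lags $k=k(n)\in\{1,\dots,n-1\}$ is limited by
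\begin{equation}\label{H3}\tag{H3}
\E\big(k^2\Delta_n^2\big)=o(n).
\end{equation}
These are the assumptions of \cite{KR}, except that $V$ is no longer asked to be
Lipschitz. To cover data-driven rules such as the choice
$k\sim n^{1/3}/\Delta_n$ suggested there, we let $k$ be either deterministic or
a measurable function of $X_1,\dots,X_n$, and we understand $k\to\infty$ in
probability.

As in \cite[Section~2]{KR}, the trivial case of an almost surely constant input
is excluded throughout. Condition \eqref{H3} is void in that case, and the
theorem can then fail, as shown at the end of the Appendix.

\section{Theoretical results}\label{sec:theory}

If $\Phi$ were known, the influence function of \cite{DS} would suggest
estimating $\eta$ by
$$ T_n := \frac 1n\sum_{i=1}^n \Phi(X_i)\big(2Y_i-\Phi(X_i)\big). $$
The terms of this sum are iid. Given $X_i$, the $i$-th one has mean
$\Phi^2(X_i)$ and variance $4\Phi^2(X_i)V(X_i)$. Hence $\E(T_n)=\eta$ and, for
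every $n$,
\begin{equation}\label{eq:opt}
n\var(T_n) = 4\,\E\big(\Phi^2(X)V(X)\big)+\var\big(\Phi^2(X)\big)
=: \sigma^2_\opt ,
\end{equation}
which is the efficiency bound of \cite{DG}. It is therefore enough to show that
$\av$ is close to $T_n$. We measure the distance with the inputs held fixed,
using the conditional norm
$$ \|Z\| := \E\big(Z^2\,|\,\mathcal F_n\big)^{1/2},
\qquad \mathcal F_n := \sigma(X_1,\dots,X_n), $$
and we put $M := (M_\Phi^2+4M_V)^{1/2}$.

\begin{prop}\label{prop:bound}
Assume \eqref{H1} and \eqref{H2}. For all integers $1\leq k<n$, almost surely,
$$ \sqrt n\,\big\|\av-T_n\big\| \leq
\frac{M_V}{\sqrt k}+\frac{k}{\sqrt n}\,M\big(2M+L_\Phi\Delta_n\big). $$
\end{prop}

Each term accounts for one of the two conditions on the number of lags. The
first is noise, which averages out as $k\to\infty$. The second is the price for
pairing distant observations, and is controlled by \eqref{H3}. This gives the
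theorem of Klein and Rochet.

\begin{theorem}\label{th:av}
Assume \eqref{H1}, \eqref{H2}, \eqref{H3} and $k\to\infty$. Then
\begin{equation}\label{eq:L2}
\lim_{n\to\infty} n\,\E\Big(\big(\av-T_n\big)^2\Big)=0 ,
\end{equation}
and in particular
$$ \lim_{n\to\infty} n\var\big(\av\big)
= 4\,\E\big(\Phi^2(X)V(X)\big)+\var\big(\Phi^2(X)\big)=\sigma^2_\opt . $$
\end{theorem}

Because $T_n$ is unbiased, \eqref{eq:L2} also shows that the bias of $\av$ is
$o(n^{-1/2})$, so that $n$ times the mean square error tends to $\sigma^2_\opt$
as well. Moreover, the central limit theorem for $T_n$ and Slutsky's lemma give
$$ \sqrt n\,\big(\av-\eta\big)\longrightarrow\mathcal N\big(0,\sigma^2_\opt\big)
\quad\text{in distribution}, $$
as was anticipated in \cite[Section~3]{KR}.

\section{Conclusion}

The averaged rank estimator is efficient because all the lags share the same
iid part $T_n$, whereas no product of residuals is used by two different lags.
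Averaging preserves the former and shrinks the latter. The limit variance can
thus be read off $T_n$, and the covariance matrix of the lagged estimators never
has to be computed. This is also why an upper bound is all that is needed on the
conditional variance.

\section{Appendix}

We index the following quantities along the sorted sample:
$$ \phi_i=\Phi(X_{(i)}),\qquad \epsilon_i=Y_{(i)}-\phi_i,\qquad
U_i=\phi_i+2\epsilon_i , $$
so that $nT_n=\sum_{i=1}^n\phi_iU_i$. The sorting depends on the inputs only.
Given $\mathcal F_n$, the $\phi_i$ are therefore constants, and the $\epsilon_i$
are independent and centered with $\|\epsilon_i\|^2=V(X_{(i)})\leq M_V$. In
particular, $|\phi_i|$, $\|Y_{(i)}\|$ and $\|U_i\|$ are all at most $M$.

\subsection*{Technical lemma}

\begin{lemma}\label{lem}
Assume \eqref{H1} and \eqref{H2}. For $1\leq\ell<n$, let
$Q_\ell=\sum_{i=1}^{n-\ell}\epsilon_i\epsilon_{i+\ell}$. Then
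$$ \big\|\,n\big(\widehat\eta^{(\ell)}-T_n\big)-Q_\ell\,\big\|
\leq \ell M\big(2M+L_\Phi\Delta_n\big). $$
\end{lemma}

\begin{proof}
Expanding the products shows that
$$ Y_{(i)}Y_{(j)}-\epsilon_i\epsilon_j
=\tfrac12\big(\phi_iU_i+\phi_jU_j\big)-\tfrac12(\phi_j-\phi_i)(U_j-U_i). $$
Take $j=i+\ell$, sum over $i=1,\dots,n-\ell$, and add
$\ell\,\widehat\eta^{(\ell)}-nT_n$ to both sides:
\begin{align*}
n\big(\widehat\eta^{(\ell)}-T_n\big)-Q_\ell
={}& \ell\,\widehat\eta^{(\ell)}
-\frac12\Big(\sum_{i\leq\ell}\phi_iU_i+\sum_{i>n-\ell}\phi_iU_i\Big)\\
&-\frac12\sum_{i=1}^{n-\ell}(\phi_{i+\ell}-\phi_i)(U_{i+\ell}-U_i).
\end{align*}
Now apply the triangle inequality. Since
$\|Y_{(i)}Y_{(i+\ell)}\|=\|Y_{(i)}\|\,\|Y_{(i+\ell)}\|\leq M^2$ and
$\|\phi_iU_i\|\leq M^2$, the first two terms on the right have norm at most
$\ell M^2$ each. The norm of the third is at most
$$ M\sum_{i=1}^{n-\ell}|\phi_{i+\ell}-\phi_i|
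\leq ML_\Phi\sum_{i=1}^{n-\ell}\big(X_{(i+\ell)}-X_{(i)}\big)
\leq \ell ML_\Phi\Delta_n , $$
because each spacing $X_{(j+1)}-X_{(j)}$ is counted at most $\ell$ times.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:bound}}

The products $\epsilon_i\epsilon_j$, $i<j$, have norm at most $M_V$. They are
orthogonal given $\mathcal F_n$, since in the product of two different ones some
centered factor appears exactly once and is independent of the others. The sum
$Q_1+\dots+Q_k$ consists of at most $nk$ of these products, with no repetition,
so $\|Q_1+\dots+Q_k\|\leq M_V\sqrt{nk}$ by Pythagoras' theorem. Averaging
Lemma~\ref{lem} over $\ell=1,\dots,k$ then gives
$$ n\big\|\av-T_n\big\|\leq
\frac{M_V\sqrt{nk}}{k}+kM\big(2M+L_\Phi\Delta_n\big), $$
and we divide by $\sqrt n$. \hfill$\square$

\subsection*{Proof of Theorem \ref{th:av}}

Since $k$ is $\mathcal F_n$-measurable, Proposition~\ref{prop:bound} applies on
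each event $\{k=j\}$. Squaring and taking expectations, we get
$$ n\,\E\Big(\big(\av-T_n\big)^2\Big)\leq 3M_V^2\,\E\Big(\frac1k\Big)
+12M^4\,\frac{\E(k^2)}{n}+3M^2L_\Phi^2\,\frac{\E(k^2\Delta_n^2)}{n}. $$
The first term tends to zero by bounded convergence, and the third by
\eqref{H3}. For the second, as $X$ is not constant, there are $a<b$ and $p>0$
such that $X$ falls in each of $(-\infty,a]$ and $[b,\infty)$ with probability
at least $p$. We have $\Delta_n\geq b-a$ unless the sample misses one of these
half-lines, and $k<n$ in any case. Thus
$$ \E(k^2)\leq\frac{\E(k^2\Delta_n^2)}{(b-a)^2}+2n^2(1-p)^n=o(n), $$
which proves \eqref{eq:L2}. Finally, by \eqref{eq:opt} and the triangle
inequality for standard deviations,
$$ \Big|\sqrt{n\var\big(\av\big)}-\sigma_\opt\Big|^2
\leq n\var\big(\av-T_n\big)\leq n\,\E\Big(\big(\av-T_n\big)^2\Big), $$
and the right-hand side tends to zero. \hfill$\square$

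\subsection*{The case of a constant input}

This paragraph plays no part in the proof, and only explains the exclusion made
in Section~\ref{sec:rank}. If $X$ is constant, the argument above still applies
whenever $\E(k^2)=o(n)$, but some restriction on $k$ is necessary. Indeed, take
$Y\sim\mathcal N(1,1)$, so that $\sigma^2_\opt=4$, and $k=\lfloor n/2\rfloor$.
Then $\av$ is the sum of $1+\frac1n\sum_i d_i\epsilon_i$ and of a combination of
the products $\epsilon_i\epsilon_j$, $i<j$, which is orthogonal to it. Here
$$ d_i=\frac nk\sum_{\ell=1}^k
\frac{\mathbf 1\{i\leq n-\ell\}+\mathbf 1\{i>\ell\}}{n-\ell},
\qquad \frac1n\sum_{i=1}^n d_i=2 . $$
Uniformly in $i\leq n/10$, we have $d_i\leq 2\log 2+2\log(10/9)+o(1)$, which is
below $1.6$ for large $n$. For such $n$,
$$ n\var\big(\av\big)\geq\frac1n\sum_{i=1}^n d_i^2
=4+\frac1n\sum_{i=1}^n(d_i-2)^2\geq 4+0.16\,\frac{\lfloor n/10\rfloor}{n}, $$
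so the left-hand side does not converge to $4$.

\end{document}
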